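\documentclass[10pt,aps,prl,amssymb,amsmath,amsfonts,onecolumn]{revtex4-1}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Limits to the suppression of loss fluctuations by traffic sources in heterogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent At the onset of congestion, packet losses in a heterogeneous network are intermittent, with a power-law tail inherited from the distribution of link load. Here we ask how far these fluctuations can be reduced, at a given average loss, by rescheduling the input traffic. We use the diffusion model with buffers that never run empty, and let the sources release or withhold a batch of packets once per round trip. In the mesoscopic limit, no schedule chosen without feedback improves on the uncontrolled link in any higher moment of the loss. No protocol driven only by rare losses reduces the first burst that follows a randomly chosen cycle. Exact knowledge of the queue shrinks bursts by the square root of a logarithm, and no more. The tail of the load-weighted loss along a path therefore keeps its exponent, and we find the optimal logarithmic correction with its prefactor. Up to constant factors, the tail bounds persist for arbitrarily timed sources, provided that any feedback is delayed by a round trip.
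\end{abstract}

\maketitle

When an Internet router drops a packet, the sender learns of it only a round trip later, and by then many more packets may have been lost. Stepanenko, Yurkevich, Constantinou and Lerner \cite{SYCL}, building on an analysis of a single queue \cite{LYSC}, showed that such bursts dominate at the onset of congestion. On a mesoscopic time scale a link seldom loses anything, but when it does the loss is far above the average. A power-law (PL) distribution of link load turns these bursts into a PL tail, which can mislead a transport protocol into cutting its rate. They derived this for uncontrolled input, and called for better protocols that would tell single losses from multiple ones within a cycle. Any protocol, however, changes the input. It is thus natural to ask how much of the intermittency could be removed by the best one.

We prove that, for buffers that never run empty, very little can. Suppose that the sources add or withhold packets at the start of each cycle. Without feedback, the loss distribution of Ref.~\cite{SYCL} is then exactly optimal in the mesoscopic limit. If losses are rare, even a complete record of them does not help to reduce the first burst met by a newcomer. Knowledge of the queue length does help, but only logarithmically, and we determine the best possible gain for a link and for a path. The first two results rest on an inequality for Brownian motion: up to an explicit error, it meets \emph{any} staircase boundary earlier within a step than a uniformly distributed time would fall.

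Regular input is known to minimize convex functions of the waiting time in a queue \cite{Hajek}, though not general increasing functions \cite{Whitt}. Those results use the convexity of a running maximum as a functional of the input. They do not apply to the loss in one cycle, which is a difference of two running maxima. Existing bounds for whole classes of protocols concern trade-offs between quantities such as utilization, loss rate and delay \cite{Zarchy,GAA}, and we borrow the convexity argument of Ref.~\cite{GAA} for the case of a known queue length. Closest to our method is the proof by Bray, Majumdar and Blythe \cite{BMB} that an immobile target meets the fewest diffusing traps, a statement known as the Pascal principle \cite{Moreau}. It combines a first-passage equation, Abel inversion, and the fact that the heat kernel peaks at the origin. That argument bounds the total absorbed flux. We need the distribution of the flux within a cycle, and obtain it from a periodic inversion kernel that changes sign.

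We keep the model of Ref.~\cite{SYCL}. A link with relative load $\ell$ receives $K=\ell/\varphi_0^2$ packets per cycle, where $\varphi_0^2=\tau/t_0$, $\tau$ is the mean inter-arrival time at unit load, and $t_0$ is the round-trip time. The load exceeds the capacity by a fraction $\eta>0$, and the queue diffuses with variance $2K$ per cycle. We measure time in cycles and packets in units of $\sqrt{2K}$. The noise is then a standard Brownian motion $X(t)$, and the drift is $\mu=\eta\sqrt{\ell/2}/\varphi_0$. The mesoscopic regime is $\mu\ll1$. Throughout, the buffer is taken deep enough never to run empty, so that the cumulative loss is
\begin{equation}\label{L}
L(t)=\sup_{0\le s\le t}\,[X(s)-b(s)]^+,\qquad b(t)=b_0-\mu t-A(t).
\end{equation}
Here $b_0$ is the initial free space, independent of $X$. The \emph{schedule} $A(t)$, right-continuous with left limits, is the net amount that the sources have added to the input. The loss in cycle $n$ is $\Lambda_n=L((n+1)^-)-L(n^-)$, with $L(0^-)=0$.

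We call a schedule \emph{cyclic} if it is constant on each interval $[n,n+1)$. Its jumps, or batches, may have any size and either sign. A schedule is \emph{blind} if it is independent of $X$, which allows for randomization and for independent cross traffic. A cyclic schedule is \emph{loss-driven} if the batch at time $n$ depends only on the record $\{L(s),s<n\}$ and on an independent random seed. For such schedules we assume that, almost surely, losses never cease. A cyclic schedule is \emph{informed} if the batch at time $n$ may depend on the entire history up to $n$.

We assume that the average loss $\rho=\lim_{N\to\infty}\E L(N)/N$ exists and is positive and finite. We write $\langle\dots\rangle$ for the lower limit of the time average of an expectation, and measure intermittency by
\begin{equation}\label{R}
R(y)=\langle(\Lambda-y)^+\rangle/\rho,\qquad y>0.
\end{equation}
This is the fraction of lost packets that are followed by a further loss exceeding $y$ in the same cycle. A lower bound on $R$ bounds every higher moment, since $\langle\Lambda^r\rangle\ge \rho\, r(r-1)\int_0^\infty y^{r-2}R(y)\,\dd y$ for $r>1$.

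Consider first the uncontrolled link, $A=0$, in its stationary state. The free space is exponentially distributed with mean $1/2\mu$, we have $\rho=\mu$, and the phase of a lost packet within its cycle is uniform. The maximal rise of $X$ over a time $u$ is distributed as $\sqrt u\,|\xi|$, with $\xi$ standard normal, and the drift adds at most $\mu$. Hence
\begin{equation}\label{S}
S(y)\le R(y)\le S(y-\mu),\qquad S(y)\equiv\Pb\bigl(\sqrt U\,|\xi|>y\bigr),
\end{equation}
where $U$ is uniform on $(0,1)$ and independent of $\xi$. The corresponding density of losses, $\mu S''(y)=2\mu\,\mathrm{erfc}(y/\sqrt2)$, is the plateau with a Gaussian edge found in Ref.~\cite{SYCL}.

A schedule could shorten the bursts by making overflows begin late in the cycle. To rule this out, let $\beta(t)=\beta_{\lfloor t\rfloor}$ be any deterministic staircase with values in $\mathbb R\cup\{+\infty\}$. Let $\sigma=\inf\{t\ge0:X(t)\ge\beta(t)\}$, and let $\theta$ be the fractional part of $\sigma$. Put $p(t,x)=\mathrm e^{-x^2/2t}/\sqrt{2\pi t}$ and $k(t)=p(t,0)$, both taken as zero for $t\le0$. For $0<\alpha<1$ we introduce the periodic weight
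\begin{equation}\label{m}
m(t)=\sqrt{\frac2\pi}\,\sum_{j\in\mathbb Z}\Bigl[(j+\alpha-t)_+^{-1/2}-(j-t)_+^{-1/2}\Bigr],
\end{equation}
where $x_+^{-1/2}=0$ for $x\le0$.

(I) \emph{For every staircase, every $\alpha\in(0,1)$ and every integer $N\ge1$,}
\begin{equation}\label{phase}
\Pb(\sigma<N,\ \theta<\alpha)\ \ge\ \alpha\,\Pb(\sigma<N)+\int_0^N m(t)\,p\bigl(t,\beta(t)\bigr)\,\dd t .
\end{equation}

To prove this we need two properties of $m$. The series (\ref{m}) alternates and its terms decrease. Therefore $0\le m\le\sqrt{2/\pi}\,(\alpha-t)^{-1/2}$ on $(0,\alpha)$ and $0\le-m\le\sqrt{2/\pi}\,(1-t)^{-1/2}$ on $(\alpha,1)$. The terms with $j\le J$ integrate over $(0,1)$ to $2\sqrt{2/\pi}\,(\sqrt{J+\alpha}-\sqrt J)$, which tends to zero. So the positive and negative parts of $m$ have the same mass per cycle, $M\le1.6\sqrt{1-\alpha}$. Since the positive part comes first, we obtain the first property:
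\begin{equation}\label{sign}
\int_n^{n+1}\! m\,g\,\dd t\ge0\ \ \text{for nonincreasing } g,\qquad
\Bigl|\int_n^{n+1}\! m\,g\,\dd t\Bigr|\le M\,(\sup g-\inf g)\ \ \text{for any } g .
\end{equation}

The second property is that, for $s\in[0,1)$ and integer $J\to\infty$,
\begin{equation}\label{abel}
\int_s^J m(t)\,k(t-s)\,\dd t\ \longrightarrow\ \one\{s<\alpha\}-\alpha .
\end{equation}
Indeed, Abel's integral gives $\sqrt{2/\pi}\int(u-t)_+^{-1/2}k(t-s)\,\dd t=\one\{s<u\}$, so the terms of (\ref{m}) with $j<J$ contribute exactly $\one\{s<\alpha\}$. With $x=J-t$, the brackets with $j\ge J$ sum to $-\alpha x^{-1/2}+O(\min\{x^{-1/2},x^{-3/2}\})$. The main term contributes $-\alpha$, and the remainder contributes $O(J^{-1/2})$.

Now let $t\in(n,n+1)$ with $\beta_n$ finite. A path found at $x>\beta_n$ at time $t$ has already met the staircase. By the strong Markov property, $p(t,x)=\E[p(t-\sigma,x-X(\sigma));\,\sigma<N]$ for almost every such $x$. The integrand is at most $k(t-\sigma)$, which has a finite mean for almost every $t$. Letting $x\downarrow\beta_n$ gives Fortet's equation \cite{Fortet},
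\begin{equation}\label{fortet}
p(t,\beta_n)=\E\bigl[p(t-\sigma,d_n);\ \sigma<N\bigr],\qquad d_n=\beta_n-X(\sigma),\quad n<N,
\end{equation}
for almost every $t$. It holds trivially when $\beta_n=\infty$. We claim that, path by path and for every $n$,
\begin{equation}\label{key}
\int_n^{n+1}m(t)\,p(t-\sigma,d_n)\,\dd t\ \le\ \int_n^{n+1}m(t)\,k(t-\sigma)\,\dd t .
\end{equation}
If $n+1\le\sigma$, both sides vanish. If $n<\sigma<n+1$, the path meets the staircase inside a step, so $d_n=0$ and the two sides coincide. If $n\ge\sigma$, we use the fact that $k(r)-p(r,d)=k(r)(1-\mathrm e^{-d^2/2r})$ is nonincreasing in $r>0$ for every $d$, and apply (\ref{sign}).

We multiply (\ref{fortet}) by $m$ and integrate over $(0,N)$. The order of integration may be changed because of the bounds on $|m|$ and Abel's integral. We then apply (\ref{key}) and add its right-hand sides for $n\ge N$, which are nonnegative by (\ref{sign}). By (\ref{abel}) and periodicity, the total is $\E[\one\{\theta<\alpha\}-\alpha;\,\sigma<N]$. This proves (I).

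We shall use (I) in the following way. After time $\sigma$, the maximal rise of $X$ in the rest of the cycle is distributed as $\sqrt{1-\theta}\,|\xi|$, with $\xi$ independent of the past. It exceeds $y$ when $\theta<1-y^2/\xi^2$, and $\E(1-y^2/\xi^2)^+=S(y)$. Suppose that the last term of (\ref{phase}) is at least $-e$ for all $\alpha$, where $e\ge0$. Averaging over $\alpha=1-y^2/\xi^2$ then gives
\begin{equation}\label{burst}
\Pb\bigl(\sigma<N,\ X-\beta\text{ exceeds $y$ in the cycle containing }\sigma\bigr)\ge S(y)\,\Pb(\sigma<N)-e .
\end{equation}
By linearity, the same implication holds when both (\ref{phase}) and (\ref{burst}) are integrated over a family of staircases.

(II) \emph{Every blind cyclic schedule obeys}
\begin{equation}\label{blind}
\sum_{n<N}\E(\Lambda_n-y)^+\ \ge\ S(y+\mu)\sum_{n<N}\E\Lambda_n-1-\ln N,\qquad\text{\emph{and hence}}\quad R(y)\ge S(y+\mu).
\end{equation}
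Comparison with (\ref{S}) shows that, as $\mu\to0$, the uncontrolled link is optimal for all $y$ at once.

To derive (\ref{blind}) we condition on $b$ and replace it by the staircase $\tilde b_n=b(n)-\mu$. The resulting losses, marked by tildes, satisfy $L\le\tilde L\le L+\mu$, so that $|\tilde\Lambda_n-\Lambda_n|\le\mu$. We apply (I) to $\beta=\tilde b+v$ and integrate over $v>0$. Then $\Pb(\sigma<N)$ integrates to $\E\tilde L(N^-)$. Among the levels $v$ that $\tilde L$ passes in cycle $n$, those it exceeds by more than $y$ within that cycle have measure $(\tilde\Lambda_n-y)^+$. So the left-hand side of (\ref{burst}) integrates to $\sum_{n<N}\E(\tilde\Lambda_n-y)^+$.

In the error term, $p(t,\tilde b_n+v)$ integrates to $g(t)=\Pb(X(t)>\tilde b_n)$. This function varies by at most $1/2$ on the first cycle. On later cycles $|g'(t)|\le\max_u|u|\,p(1,u)/2t<0.121/t$. By (\ref{sign}) we may take $e=1.6\,(0.5+0.121\ln N)\le1+\ln N$. Replacing $y$ by $y+\mu$ and removing the tildes yields (\ref{blind}).

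We turn to protocols that respond to losses. Let $\Lambda^*_j$ be the first nonzero loss in the cycles $j,j+1,\dots$, that is, the first sign of congestion on the link for a connection opened at time $j$. Let $q$ be the upper limit of the expected fraction of cycles with a loss.

(III) \emph{Every loss-driven schedule obeys}
\begin{equation}\label{first}
\bigl\langle\one\{\Lambda^*>y\}\bigr\rangle\ \ge\ S(y+\mu)-3q^{1/3}.
\end{equation}
\emph{If $\mu\le0.03$, it also obeys $q\le10\rho$ and $R(y)\ge1-10y$.}

The reason is that such a protocol is blind between losses. We condition on the seed and on the history up to time $j$. Let $b^\circ$ be the boundary that the protocol would produce if no further loss occurred. It is now deterministic, and it agrees with $b$ until the end of the next lossy cycle. We restart the clock at $j$, fix an integer $J\ge1$, and take $\beta_n=\infty$ for $n<J$ and
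\begin{equation}\label{plan}
\beta_n=b^\circ(j+n)-\mu+L(j^-)-X(j)
\end{equation}
for $n\ge J$. Since $|1-u|\mathrm e^{-u/2}\le1$ for $u\ge0$, we have $|\partial_tp(t,x)|\le|k'(t)|$. By (\ref{sign}), Eq.~(\ref{burst}) holds with $e=1.6\,k(J)<0.64/\sqrt J$ for every $N$, and we let $N\to\infty$.

Let $\pi_j$ be the probability of a loss in the cycles $j,\dots,j+J-1$. If there is no such loss, then $\sigma<\infty$, because losses never cease, and nothing is lost between $j$ and $j+\sigma$. If, in addition, the staircase is exceeded by more than $y+\mu$ in the cycle of $\sigma$, then $\Lambda_j^*>y$. Thus
\[
\Pb(\Lambda_j^*>y)\ge S(y+\mu)-0.64/\sqrt J-2\pi_j .
\]
The long-run average of $\pi_j$ is at most $Jq$. The choice $J=\lceil q^{-2/3}/3\rceil$ leaves an error of at most $1.8\,q^{1/3}+2q$. This is below $3q^{1/3}$ whenever (\ref{first}) is nontrivial. If $q=0$, we let $J\to\infty$.

The bound (\ref{first}) is attained by the uncontrolled link as $\mu\to0$. There $q\le2\mu(\E|\xi|+\mu)\to0$. By scaling, the waiting time for the next loss is $\mu^{-2}$ times a fixed random variable with a density. Its fractional part therefore becomes uniform, and $\Pb(\Lambda^*_j>y)\to S(y)$.

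For the second part of (III) we restart at the end of a lossy cycle (or at time zero) and use (\ref{plan}) for all $n\ge0$. In the error term of (\ref{phase}), the first cycle contributes at least $-Mk(\alpha)$ and the others together at least $-Mk(1)$. For $\alpha=15/16$ we have $M\le0.4$, whence $\Pb(\theta<15/16)\ge0.61$. The next nonzero loss $\Lambda^*$ thus satisfies, conditionally on the past,
\[
\E\min\{\Lambda^*,1\}\ge0.61\bigl(\E\min\{|\xi|/4,1\}-\mu\bigr)\ge0.1 .
\]
Let $\mathcal N$ be the number of lossy cycles before time $N$. Summing over the first $\mathcal N+1$ lossy cycles, whose number is a stopping time, gives $0.1\,\E(\mathcal N+1)\le\E L(N)+1$. So $q\le10\rho$. Finally, $(\Lambda-y)^+\ge\Lambda-y\one\{\Lambda>0\}$ gives $R(y)\ge1-yq/\rho$.

A protocol that sees the queue can do better, because it can arrange for losses to come only from the far tail of the noise. Put $G(z)=\E(|\xi|-z)^+$ and define $z$ by $G(z)=\rho$.

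(IV) \emph{Every informed schedule obeys the first inequality below. The schedule that restores the free space to a suitable constant at the start of each cycle has average loss $\rho$ and obeys the second:}
\begin{equation}\label{informed}
R(y)\ge\frac{G(z+y+\mu)}{G(z)},\qquad R(y)\le\frac{G(z+y-\mu)}{G(z)} .
\end{equation}

Here we argue as Ref.~\cite{GAA} does for delay and utilization. We have $\tilde\Lambda_n=(|\xi_n|-D_n)^+$, where the maximal rise $|\xi_n|$ in cycle $n$ is independent of $D_n=\tilde b_n+\tilde L(n^-)-X(n)$. Thus $\E\tilde\Lambda_n=\E G(D_n)$ and $\E(\tilde\Lambda_n-y)^+=\E G(D_n+y)$. As a function of $G(D)$, the quantity $G(D+y)$ has slope $\Pb(|\xi|>D+y)/\Pb(|\xi|>D)$. The tail of $|\xi|$ is log-concave, so this slope is nonincreasing in $D$ and hence nondecreasing in $G(D)$. Jensen's inequality, applied over realizations and cycles, gives the first bound.

If the free space is reset to $h$, then $\Lambda_n$ lies between $(|\xi_n|-h)^+$ and $(|\xi_n|+\mu-h)^+$. The value of $h$ that gives average loss $\rho$ is therefore at least $z$, and the second bound follows.

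For Gaussian tails one has, as $\rho\to0$,
\begin{equation}\label{gauss}
z\simeq\sqrt{2\ln(1/\rho)},\qquad \frac{G(z+y)}{G(z)}\le\mathrm e^{-zy}\ \ (y\ge0),\qquad \frac{G(z+y)}{G(z)}\to\mathrm e^{-w}\ \text{ if } zy\to w .
\end{equation}
At $\rho=\mu\ll1$, the optimal bursts are thus exponentially distributed, with mean $1/\sqrt{2\ln(1/\mu)}$.

Real sources do not share a clock, so we next allow $A(t)$ to vary arbitrarily. The losses are then counted in a sliding window, $\Lambda(t)=L(t+1)-L(t)$, and $\langle\dots\rangle$ includes an average over real $t$.

(V) \emph{Every blind schedule, cyclic or not, obeys the first inequality below. If $\rho<1/2$, every schedule whose values on $(t,t+1]$ are determined by the history up to $t$, for all $t$, obeys the second:}
\begin{equation}\label{async}
R(y)\ge1-4.5\,y,\qquad R(y)\ge\frac{G(z'+\sqrt2\,y)}{2\,G(z')},\quad\text{\emph{where} } G(z')=\sqrt2\,\rho .
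\end{equation}
For comparison, $S(y)\approx1-1.6\,y$ at small $y$.

To prove the first bound we condition on $b$ and put $Z(t)=X(t)-L(t)$ and $f_t(x)=\Pb(Z(t)>x)$. With $\sigma_v=\inf\{t:L(t)>v\}$, any test function $\psi\ge0$ satisfies $\int\psi f_t\,\dd x=\int_0^\infty\E[\psi(X(t)-v);\,\sigma_v>t]\,\dd v$. The strong Markov property then gives, for almost every $t$,
\[
f_t(x)=\Pb(X(t)>x)-\int p(t-s,x-x')\,\nu(\dd s,\dd x').
\]
Here $\nu$ is the law of $(\sigma_v,X(\sigma_v)-v)$ integrated over $v>0$, and its mass up to time $N$ is $\E L(N)$.

The function $2p(r,d)-p(r,d-w)-p(r,d+w)$ has a nonnegative Fourier transform in $d$, so it is largest at $d=0$. We take the second difference of $f_t$ and drop the nonnegative term $f_t(x+w)$. For all $x$ and $w>0$ this gives
\begin{equation}\label{second}
f_t(x-w)\le2f_t(x)+\Delta_t(w),\qquad \Delta_t(w)=\min\{2,w^2/t\}+2\!\int[k(t-s)-p(t-s,w)]\,\nu(\dd s,\dd x').
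\end{equation}
Since $\int_0^\infty[k(r)-p(r,w)]\,\dd r=w$, we have $\int_0^N\Delta_t(w)\,\dd t\le2w\,\E L(N)+2+w^2\ln N$.

Let $b_*$ be the infimum of $b$ over $(t,t+1]$. From $\Lambda(t)=\sup_{t<s\le t+1}[Z(t)+X(s)-X(t)-b(s)]^+$ we obtain
\[
\Pb(\Lambda(t)>0)\le\E f_t(b_*-|\xi|),\qquad \E\Lambda(t)\ge\E[Z(t)-b_*]^+=\int_0^\infty f_t(b_*+u)\,\dd u ,
\]
the latter by Jensen's inequality at each fixed $s$. We use (\ref{second}) with $x=b_*+u$ and $w=|\xi|+u$, and average over $\xi$, over $u\in(0,\sqrt2)$ and over $t$. The long-run fraction of lossy windows is then at most $\sqrt2\rho+2(\E|\xi|+1/\sqrt2)\rho<4.5\rho$. The first bound follows as in (III).

For the second bound, restrict the supremum defining $\Lambda(t)$ to $s>t+\frac12$. The result has the form $(\xi/\sqrt2-D)^+$, where $\xi/\sqrt2=X(t+\frac12)-X(t)$ is independent of $D$. It lies between $L(t+1)-L(t+\frac12)$ and $\Lambda(t)$, so its average is at least $\rho/2$. The convexity argument of (IV) now applies to the function $\E(\xi/\sqrt2-D)^+$, which equals $G(\sqrt2D)/2\sqrt2$ for $D\ge0$. This completes the proof of (V).

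We can now treat a path of $a$ links. As in Ref.~\cite{SYCL}, we consider the load-weighted loss $\Phi=\sum_{i=1}^a\ell_i\Phi_i$, where $\Phi_i$ is the fraction of packets dropped by link $i$ in a cycle. In our units $\ell_i\Phi_i=\varphi_0\sqrt{2\ell_i}\,\Lambda^{(i)}$, so $\Phi$ is proportional to the number of packets dropped on these links. The quenched loads have density $(1+\delta)\ell^{-2-\delta}$ for $\ell\ge1$, with $0<\delta<1$. The quenched imbalances are $\eta_i=\gamma\zeta_i$, where $\gamma$ is the criticality width. The $\zeta_i$ have a fixed distribution on $[-1,1]$, are independent of the loads, and are positive with nonzero probability.

Each link has its own schedule, which may depend on all the quenched parameters. We compare schedules at equal average loss, requiring $\langle\Phi_i\rangle=\eta_i^+$ as for uncontrolled input. This means $\rho=\mu$ on every overloaded link. The tail is described by
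\[
\mathcal T(\varphi)=\langle(\Phi-\varphi)^+\rangle_{\mathrm c}/\langle\Phi\rangle_{\mathrm c},
\]
where the subscript indicates a further average over the quenched variables. The density $\propto\Phi^{-2(1+\delta)}$ of Ref.~\cite{SYCL} corresponds to $\mathcal T\sim(\varphi_0/\varphi)^{2\delta}$ in the window $\varphi_0\ll\varphi\ll\varphi_0^2/\gamma$. Perfectly steady losses would give the much smaller value $\mathcal T\sim(\gamma/\varphi)^\delta$.

(VI) \emph{Fix $a$ and $\delta$, and let $\varphi/\varphi_0\to\infty$ and $\varepsilon\equiv\gamma\varphi/\varphi_0^2\to0$. Among cyclic schedules with $\langle\Phi_i\rangle=\eta_i^+$, the least possible tails are}
\begin{equation}\label{tail}
\mathcal T_{\mathrm{blind}}\simeq\frac{\Gamma(1+2\delta)}{\Gamma(2+\delta)}\Bigl(\frac{\varphi_0}{\varphi}\Bigr)^{2\delta},\qquad
\mathcal T_{\mathrm{informed}}\simeq\frac{\Gamma(1+2\delta)}{\ln^{\delta}(1/\varepsilon)}\Bigl(\frac{\varphi_0}{\varphi}\Bigr)^{2\delta}.
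\end{equation}
\emph{The lower bounds allow any correlation between links. For independent links they are attained by uncontrolled input and by the resetting schedule of} (IV), \emph{respectively.}

For the lower bounds we use $(\sum x_i-\varphi)^+\ge\sum(x_i-\varphi)^+$, valid for $x_i\ge0$. Each link enters with a weight proportional to its average loss $\ell\eta^+$. Substituting $\ell=\lambda s\varphi^2/2\varphi_0^2$, with a scale $\lambda\ge1$ to be chosen, we find
\begin{equation}\label{T1}
\mathcal T\ge\mathcal T_1\equiv\Bigl(\frac{2\varphi_0^2}{\lambda\varphi^2}\Bigr)^{\delta}\,\E_\zeta\!\int_{s_0}^\infty\frac{\delta\,\dd s}{s^{1+\delta}}\,R\Bigl(\frac1{\sqrt{\lambda s}}\Bigr).
\end{equation}
Here $s_0=2\varphi_0^2/\lambda\varphi^2\to0$, the average $\E_\zeta$ is weighted by $\zeta^+$, and $R$ refers to a link with $\rho=\mu=\varepsilon\zeta\sqrt{\lambda s}/2$. Suppose that, at fixed $s$ and $\zeta$, the lower limit of $R$ is at least $\Pb(V>s^{-1/2})$ for some random variable $V\ge0$. Then, by Fatou's lemma, the lower limit of the averaged integral is at least $\E V^{2\delta}$.

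For blind schedules we take $\lambda=1$, and (II) gives $V=\sqrt U|\xi|$. By the duplication formula, $2^\delta\E V^{2\delta}=4^\delta\Gamma(\delta+\frac12)/[\sqrt\pi(1+\delta)]=\Gamma(1+2\delta)/\Gamma(2+\delta)$. For informed schedules we take $\lambda=2\ln(1/\varepsilon)$, so that $z/\sqrt\lambda\to1$ and $z\mu\to0$. By (IV) and (\ref{gauss}), $V$ is a standard exponential variable, and $\E V^{2\delta}=\Gamma(1+2\delta)$. This proves both lower bounds.

For the two stated examples, Eqs.~(\ref{S}) and (\ref{informed}) show that $R$ converges to $\Pb(V>s^{-1/2})$. The convergence is dominated: for $s>1$ we have $R\le1$, while for $s\le1$ and small $\varepsilon$ we have $R\le S(1/2\sqrt s)$ in the first example and $R\le\mathrm e^{-1/4\sqrt s}$ in the second. Thus $\mathcal T_1$ has the asymptotics (\ref{tail}).

It remains to bound the effect of simultaneous losses on different links. For $0<\kappa<1$,
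\[
\Bigl(\sum_ix_i-\varphi\Bigr)^+\le\sum_i\bigl(x_i-(1-\kappa)\varphi\bigr)^++\sum_{i\ne j}x_i\,\one\{x_j>\kappa\varphi/a\}.
\]
Indeed, the first sum suffices if at most one $x_j$ exceeds $\kappa\varphi/a$, and the second suffices otherwise. In both examples the overloaded links are stationary and independent, and the others contribute nothing to time averages. Markov's inequality then gives $\mathcal T(\varphi)\le\mathcal T_1((1-\kappa)\varphi)+a\langle\Phi\rangle_{\mathrm c}/\kappa\varphi$. The last term is $O(\varepsilon\varphi_0^2/\varphi^2)$, which is negligible for $\delta<1$. Letting $\kappa\to0$ proves (VI).

The other classes of schedules are covered by the same Eq.~(\ref{T1}). The bounds $R\ge1-Cy$ correspond to $\lambda=1$ and $V$ uniform on $(0,1/C)$. They give
\[
\mathcal T\ge(1-o(1))\,\frac{(2/C^2)^\delta}{1+2\delta}\Bigl(\frac{\varphi_0}{\varphi}\Bigr)^{2\delta},
\]
with $C=10$ when each link's schedule is driven by its own losses, and $C=4.5$ for blind schedules with arbitrary timing. Neither class can gain even the logarithm. For arbitrary timing with complete information delayed by one round trip, (V) gives $\mathcal T\ge(1-o(1))\,2^{-1-\delta}\,\mathcal T_{\mathrm{informed}}$. We have not determined the optimal constants in these three cases.

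The possible gains are small in practice. As an illustration, take the most intermittent parameters considered in Ref.~\cite{SYCL}, $\varphi_0^2=\gamma=10^{-6}$. A link with $\ell=1$ and $\eta=\gamma$ has $\mu\approx7\times10^{-4}$. Without control, $\langle\Lambda^2\rangle/\langle\Lambda\rangle\approx\frac43\sqrt{2/\pi}\approx1.06$, so that $\langle\Lambda^2\rangle/\langle\Lambda\rangle^2\approx1500$. The best informed schedule has $z\approx3.0$ and only halves these numbers. For a path with $\delta=0.2$, the ratio of the two leading-order tails in (\ref{tail}) is about $0.75$, even at the extreme value $\varepsilon=10^{-3}$. Counting multiple losses may still help a sender to interpret a burst, as proposed in Ref.~\cite{SYCL}, but within this model it cannot remove the bursts.

Our arguments use little that is specific to the Internet. They require a finite store that overflows under diffusive noise and stays away from empty, and a controller that cannot respond to the noise within some fixed time. In a heterogeneous network of such stores, the heavily loaded elements then produce a tail whose exponent cannot be changed by rescheduling at fixed average losses. To remove the tail one has to give up one of these conditions, for instance by acting at the router, where there is no delay, or by giving the heavily loaded links spare capacity.

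\end{document}
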